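# A Front-Descent Algorithm that Spreads over Connected Pareto Sets of Nonconvex Problems in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a descent method that updates a list of solutions can be guaranteed to spread over the Pareto set of a nonconvex problem. We consider $m$ objectives in $n$ variables, with bounded gradients and bounded Lipschitz Hessians on a ball, and perturb each by an independent Gaussian linear term of size $\sigma$. The algorithm is a first-order variant of Front Descent, with a margin in the acceptance test and $O(m)$ auxiliary linear objectives. With high probability, it approximates to accuracy $\epsilon$ the whole of every connected set of Pareto optimal points of the perturbed problem that lies in a smaller concentric ball and comes within an inverse polynomial distance of the initial list. For fixed $m$, the cost is a polynomial, of large degree, in $n$, $1/\sigma$, $1/\epsilon$, the derivative bounds and the initial list size. No convexity, rank or second-order condition is assumed. We also prove lower bounds, exponential in $n$, for all methods that use values, gradients and Hessians. They show that neither the perturbation nor the restriction to connected sets can be dropped.

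## 1. Introduction

We consider multi-objective problems

$$\min_{x\in\mathbb R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^\top,\tag{1.1}$$

where $m\ge2$ and the objectives are smooth but possibly nonconvex. A decision maker usually wants to see the whole range of optimal trade-offs. An algorithm should therefore return a list of points that is spread over the Pareto set.

*Front Descent* (FD) methods [3, 13, 14, 18] pursue this goal with the directions of Fliege and Svaiter [8]. From each point of the list, they search along directions that decrease all the objectives or a subset of them. Lapucci, Mansueto and Pucci [14] proved, by a hypervolume argument, that the entire list approaches Pareto-stationarity. Related complexity bounds are known for direct search [5, 17] and for high-order methods [4].

Stationarity says nothing about spread, since a list made of one stationary point already achieves it. In experiments FD does spread well, and [14, Sec. 7] asks for a formal explanation, at least for parts of the front in the nonconvex case.

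The natural parts to consider are the connected components of the Pareto set. Continuation methods [10, 16] trace such components under regularity assumptions. A general nonconvex problem need not satisfy those assumptions. Even when they hold generically, genericity gives no control of their constants in high dimension.

We address the question in the smoothed analysis model of Spielman and Teng [22], and our contributions are the following.

1. **Spread without nondegeneracy assumptions (Theorem 5.8).** Take any objectives with bounded gradients and bounded Lipschitz Hessians on the ball of radius 2, and add small Gaussian linear terms. Run FD with a margin and $O(m)$ auxiliary linear objectives. With high probability, it covers every connected set of Pareto optimal points in the unit ball that the initial list approaches to an inverse polynomial distance. For fixed $m$ the cost is polynomial, in particular in $n$.
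2. **A deterministic criterion (Proposition 3.2 and Theorem 5.2).** Neither perturbation nor auxiliary objectives are needed under a rank condition and cubic growth with a large enough constant.
3. **Lower bounds (Theorem 6.1).** Without perturbation, exponentially many evaluations are needed even if the Pareto set is a polygonal line through the starting point. The hard instances satisfy the deterministic criterion except for an absolute factor in the growth constant. With a small perturbation, covering all components is still exponentially hard.

The first result concerns the perturbed problem, whose Pareto set may be disconnected when the original one is not. Its exponents are far too large to guide an implementation.

Several ingredients have precedents.

- Margins appear in $\epsilon$-dominance archives [15] and in direct multisearch [6].
- Auxiliary objectives and feature-indexed archives are used in evolutionary computation [12, 20].
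- Random linear terms isolate the optima of discrete problems [21] and make discrete Pareto sets polynomially small [1, 19]. Lemma 5.5 is a continuous relative of these results.
- For special classes of problems, generic linear perturbations are known to give quadratic growth [7] and the rank condition [9].
- Our use of random projections follows the embedding argument of Hunt and Kaloshin [11].

To our knowledge, no earlier work gives a polynomial coverage bound for nonconvex Pareto sets in this generality.

Section 2 collects the preliminaries. Section 3 studies the Pareto points that attract a list, and Section 4 describes the algorithm. Section 5 contains the deterministic and the smoothed analysis. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Basic concepts in multi-objective optimization

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $J_F$ is the Jacobian of $F$, and $B_r$ is the closed ball of radius $r$ centered at the origin of $\mathbb R^n$.

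A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. A point $y$ is *Pareto optimal* if no point dominates it, and *weakly Pareto optimal* if no $x$ has $F(x)<F(y)$. A weakly Pareto optimal point, even a local one, is *Pareto-stationary*: $J_F(y)^\top\lambda=0$ for some $\lambda\ge0$ with $\mathbf 1^\top\lambda=1$.

We scale the variables so that the solutions of interest lie in $B_1$, and we let the algorithm work in $B_2$. Our target is

$$\mathcal P=\{y\in B_1\mid \text{there is no }x\in B_2\text{ with }F(x)<F(y)\}.$$

This set contains every Pareto optimal and every weakly Pareto optimal point of (1.1) in $B_1$.

**Definition 2.1.** Let $K\ge1$. A twice continuously differentiable map is *$K$-smooth* if, on $B_2$, each component has gradient and Hessian of norm at most $K$ and a $K$-Lipschitz Hessian.

### 2.2. Auxiliary objectives and search directions

Given $\Pi\in\mathbb R^{\ell\times n}$, set $p=m+2\ell$ and

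$$H(x)=(h_1(x),\ldots,h_p(x))^\top=(F(x),\ \Pi x,\ -\Pi x).$$

We allow $\ell=0$, in which case $H=F$ and $\ker\Pi=\mathbb R^n$. The set $\mathcal P$ always refers to $F$. The *gap* of $x$ with respect to $y$ is

$$\gamma(x,y)=\max_{i}\,\big(h_i(x)-h_i(y)\big).$$

For $y\in\mathcal P$ and $x\in B_2$ the gap is nonnegative. The inequality $\gamma(x,y)\le\eta$ means that $F(x)\le F(y)+\eta\mathbf 1$ and $\|\Pi(x-y)\|_\infty\le\eta$.

For a nonempty $I\subseteq\{1,\ldots,p\}$, the *steepest partial descent direction* is

$$v^I(x)=\arg\min_d\ \max_{i\in I}\nabla h_i(x)^\top d+\tfrac12\|d\|^2 .$$

By duality [8], $-v^I(x)$ is the element of least norm in the convex hull of the gradients $\nabla h_i(x)$, $i\in I$. Hence

$$\nabla h_i(x)^\top v^I(x)\le-\|v^I(x)\|^2\qquad\text{for all }i\in I.\tag{2.1}$$

The choice $I=\{1,\ldots,m\}$ gives the common descent direction $v(x)$ of $F$. The stationarity measure used in [14] is $\theta(x)=-\frac12\|v(x)\|^2$.

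## 3. Attracting Pareto Points

The analysis rests on the following property.

**Definition 3.1.** Let $0<\eta\le1/8$. A point $y\in\mathcal P$ is *$\eta$-attracting* if every $x\in B_2$ with $\gamma(x,y)\le\eta$ satisfies:

- (a) $\|x-y\|\le\gamma(x,y)^{1/3}$;
- (b) there is $d$ with $\|d\|\le1$ and $H(x)+J_H(x)d\le H(y)+\frac12\gamma(x,y)\mathbf 1$.

For convex objectives, (b) follows from (a) by taking $d=y-x$. In the nonconvex case we correct this direction by a second-order term, as in the classical theory of parabolic arcs [2]. The optimality of $y$, tested at a point beyond $x$, then takes the place of convexity.

**Proposition 3.2.** *Let $H$ be $K$-smooth, $y\in\mathcal P$, $\kappa\ge1$ and $0<\eta\le1/(36\kappa^2K)$. Assume:*

- **(R)** *for every $b\in\mathbb R^m$ there are $w\in\ker\Pi$ and $c\in\mathbb R$ with $J_F(y)w=b-c\mathbf 1$ and $\|w\|\le\kappa\|b\|_\infty$;*
- **(G)** *every $x\in B_2$ with $\gamma(x,y)\le\eta$ satisfies $28\kappa K^2\|x-y\|^3\le\gamma(x,y)$.*

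*Then $y$ is $\eta$-attracting.*

*Proof.* Fix $x\in B_2$ with $\gamma:=\gamma(x,y)\le\eta$. Put $s=x-y$, $\rho=\|s\|$ and $J=J_F(y)$. Condition (G) gives (a), and also $10\kappa K\rho\le1$.

Apply (R) to the vector $b$ with entries $b_j=\frac12s^\top\nabla^2f_j(y)s$. This yields $w$ and $c$ with

$$\|w\|\le\tfrac12\kappa K\rho^2\le\rho/20 .$$

Taylor's formula gives

$$\begin{aligned}
F(x)-F(y)&=Js+b+e_1,&\|e_1\|_\infty&\le K\rho^3/6,\\
J_F(x)s&=Js+2b+e_2,&\|e_2\|_\infty&\le K\rho^3/2,\\
J_F(x)w&=b-c\mathbf 1+e_3,&\|e_3\|_\infty&\le\kappa K^2\rho^3/2 .
\end{aligned}\tag{3.1}$$

We first bound $c$ from below. Let $q=5s-20w$. Then $\|q\|\le6\rho<1$, so $y+q\in B_2$. For each $j$,

$$\big|\tfrac12q^\top\nabla^2f_j(y)q-25b_j\big|\le\tfrac K2\|q-5s\|\,\|q+5s\|\le55\kappa K^2\rho^3 .$$

The cubic Taylor remainder at $y+q$ is at most $36K\rho^3$. Since $Jq+25b=5(Js+b)+20c\mathbf 1$, the first line of (3.1) gives

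$$F(y+q)-F(y)\le\big(5\gamma+20c+92\kappa K^2\rho^3\big)\mathbf 1 .$$

Some component on the left is nonnegative, because $y\in\mathcal P$. Therefore

$$-c\le\gamma/4+5\kappa K^2\rho^3 .\tag{3.2}$$

Now take $d=w-s$, so that $\|d\|\le2\rho\le1$. By (3.1), (3.2) and (G),

$$F(x)+J_F(x)d-F(y)=-c\mathbf 1+e_1-e_2+e_3\le\big(\gamma/4+7\kappa K^2\rho^3\big)\mathbf 1\le\tfrac\gamma2\mathbf 1 .$$

For the auxiliary objectives we have $\Pi(x+d-y)=\Pi w=0$. This proves (b). ∎

Condition (R) is a quantitative rank condition.

**Lemma 3.3.** *Let $y\in\mathcal P$, and let the columns of $U$ be an orthonormal basis of $\ker\Pi$. If the $(m-1)$-th largest singular value of $J_F(y)U$ is at least $\tau>0$, then (R) holds for every $\kappa\ge2\sqrt m/\tau$.*

*Proof.* Let $\lambda$ be a stationarity multiplier at $y$. The range of $J_F(y)U$ lies in $\lambda^\perp$ and has dimension at least $m-1$, so it equals $\lambda^\perp$. With $c=\lambda^\top b$, the vector $b-c\mathbf 1$ belongs to $\lambda^\perp$ and has norm at most $2\sqrt m\|b\|_\infty$. Its least-norm preimage gives $w$. ∎

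**Remark 3.4.** Quadratic growth implies (G). Indeed, if $\gamma(x,y)\ge\mu\|x-y\|^2$ on $B_2$ for some $\mu>0$, then (G) holds whenever $\eta\le\mu^3/(28\kappa K^2)^2$.

## 4. Front Descent with a Margin

The method is stated in Algorithm 1.

> **Algorithm 1.** `MarginFrontDescent`
>
> **Input:** $H$, a finite nonempty set $X^0\subset B_2$, and a margin $\nu\in(0,1)$. Set $k=0$.
>
> 1. Set $\hat X=X^k$.
> 2. For each $x\in X^k$ and each nonempty $I\subseteq\{1,\ldots,p\}$, provided $x$ is still in $\hat X$:
>    - Try the points $z=x+\alpha v^I(x)$ for $\alpha=1,\frac12,\frac14,\ldots$, as long as $\alpha\ge\nu$.
>    - Accept the first $z\in B_2$ for which no $x'\in\hat X$ satisfies $H(x')\le H(z)+\nu\mathbf 1$.
>    - If some $z$ is accepted, delete from $\hat X$ every $x'$ with $H(z)\le H(x')$, and insert $z$.
> 3. If nothing was inserted, return $X=X^k$. Otherwise set $X^{k+1}=\hat X$, increase $k$ by one, and go to step 1.

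The directions and the backtracking search are those of the exploration phase of [14]. There are four differences:

- a new point must beat each list point by more than $\nu$ in some component;
- trial points outside $B_2$ are discarded;
- there is no separate refinement phase, because the subset $I=\{1,\ldots,m\}$ plays that role;
- the method is applied to $H$ instead of $F$.

The auxiliary objectives serve two purposes. A point can be rejected only by a point with nearly the same value of $\Pi x$, which keeps distant branches with similar objective values apart. They also supply directions for moving where $F$ is nearly flat. No Hessian is ever evaluated.

## 5. Convergence Analysis

We first show that the list spreads over connected sets of attracting points. We then show that, after a random perturbation, all points of $\mathcal P$ are attracting with high probability.

### 5.1. Spread over connected sets

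In this subsection $H$ is $K$-smooth.

**Lemma 5.1.** *Algorithm 1 stops after at most $S=(5K/\nu)^{m+\ell}$ insertions. It uses at most*

$$(S+1)\,(|X^0|+S)\,2^p\,\big(2+\log_2(1/\nu)\big)$$

*evaluations of $F$ and $J_F$. The output $X$ has the following properties.*

- *(a) If $z$ has ever been in the list, some $x'\in X$ satisfies $H(x')\le H(z)$.*
- *(b) Let $x\in X$, let $I$ be nonempty, and let $\alpha\in[\nu,1]$ be a power of $1/2$. If $z=x+\alpha v^I(x)\in B_2$, some $x'\in X$ satisfies $H(x')\le H(z)+\nu\mathbf 1$.*

*Proof.* A point is deleted only in favor of one that is no worse in every component of $H$. Hence (a) holds for the current list at all times. It follows that, once $z$ has been inserted, no $z'$ with $\|H(z')-H(z)\|_\infty\le\nu$ can be accepted.

On $B_2$, each of the $m+\ell$ components of $(F(x),\Pi x)$ ranges over an interval of length at most $4K$. Split each interval into at most $5K/\nu$ pieces of length at most $\nu$. Each resulting box receives at most one insertion, which gives the bound $S$.

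Every iteration but the last inserts a point, and the list never has more than $|X^0|+S$ points. This gives the evaluation count. In the last iteration all trial points are rejected, which is (b). ∎

**Theorem 5.2.** *Let $\mathcal C\subseteq\mathcal P$ be a connected set of $\eta$-attracting points. Let $0<\epsilon\le\eta$ and $\nu\le\epsilon^2/(128K^2)$. Suppose that $\gamma(x_0,y_0)\le\eta$ for some $x_0\in X^0$ and $y_0\in\mathcal C$. Then, for every $y\in\mathcal C$, the output of Algorithm 1 contains a point $x$ with*

$$F(x)\le F(y)+\epsilon\mathbf 1\qquad\text{and}\qquad\|x-y\|\le\epsilon^{1/3}.\tag{5.1}$$

*Proof.* Let $\Gamma(y)=\min_{x\in X}\gamma(x,y)$. We claim that $\Gamma(y)\notin[\epsilon,\eta]$ for every $y\in\mathcal C$.

Suppose otherwise. Let $x\in X$ attain the minimum, and write $\gamma=\gamma(x,y)\in[\epsilon,\eta]$. Define the nonempty set

$$I=\{i\mid h_i(x)-h_i(y)\ge3\gamma/4\},$$

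and put $v=v^I(x)$. The vector $d$ of Definition 3.1 satisfies $\nabla h_i(x)^\top d\le-\gamma/4$ for all $i\in I$. Since $-v$ is a convex combination of these gradients and $\|d\|\le1$, we obtain $\epsilon/4\le\|v\|\le K$.

Choose a power $\alpha$ of $1/2$ such that

$$\frac{\epsilon}{16K}<\alpha\|v\|\le\frac{\epsilon}{8K}.$$

Then $\nu\le\epsilon/(16K^2)<\alpha\le1/(2K)$. The point $z=x+\alpha v$ lies in $B_2$, because $\|x-y\|\le\eta^{1/3}\le1/2$.

For $i\in I$, inequality (2.1) and the Hessian bound give

$$h_i(z)-h_i(y)\le\gamma-\tfrac12\alpha\|v\|^2<\gamma-\frac{\epsilon^2}{128K}\le\gamma-\nu .$$

For $i\notin I$, the gradient bound gives

$$h_i(z)-h_i(y)<\tfrac34\gamma+\tfrac18\epsilon\le\gamma-\nu .$$

Thus $\gamma(z,y)<\gamma-\nu$. By Lemma 5.1(b), some $x'\in X$ has $\gamma(x',y)<\gamma$. This contradicts the choice of $x$ and proves the claim.

The function $\Gamma$ is continuous, so $\mathcal C$ is the disjoint union of the relatively open sets $\{\Gamma<\epsilon\}$ and $\{\Gamma>\eta\}$. By Lemma 5.1(a), $\Gamma(y_0)\le\eta$, so the first set is nonempty. By connectedness it is all of $\mathcal C$. Now (5.1) follows from the definition of the gap and Definition 3.1(a). ∎

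**Remark 5.3.** Take $\ell=0$ and combine Theorem 5.2 with Section 3. Then Algorithm 1, applied to $F$ itself with a small enough margin, covers every compact connected set $\mathcal C\subseteq\mathcal P$ that meets $X^0$, provided that $J_F$ has rank $m-1$ on $\mathcal C$ and that the quadratic growth of Remark 3.4 holds uniformly on $\mathcal C$.

A stationarity guarantee like that of [14] is retained.

**Proposition 5.4.** *Let $\nu\le1/(2K)$. If $x\in X\cap B_1$ is not dominated with respect to $F$ by any point of $X$, then $\theta(x)\ge-2K\nu$.*

*Proof.* Take a power $\alpha$ of $1/2$ in $(1/(2K),1/K]$. Then $z=x+\alpha v(x)\in B_2$, and by (2.1), $F(z)\le F(x)-\|v(x)\|^2\mathbf 1/(4K)$. If $\|v(x)\|^2>4K\nu$, Lemma 5.1(b) would give $x'\in X$ with $F(x')<F(x)$. ∎

### 5.2. Smoothed analysis

Let $F^0=(f_1^0,\ldots,f_m^0)$ be an arbitrary $L$-smooth map, and let $\sigma\in(0,1]$. The objectives are now

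$$f_j(x)=f_j^0(x)+\sigma g_j^\top x,\qquad j=1,\ldots,m,\tag{5.2}$$

where $g_1,\ldots,g_m$ are independent standard Gaussian vectors. We choose $\Pi$ as follows.

- If $n\ge256m$, then $\Pi$ has $\ell=32m$ independent standard Gaussian rows, independent of the $g_j$.
- If $n<256m$, then $\Pi$ is the identity. The dimension is bounded in terms of $m$, and the method essentially becomes an exhaustive search.

All quantities are measured by one parameter $N$:

$$N\ge\max\{n,\ L,\ 1/\sigma,\ N_m\},\qquad\eta_*=N^{-100}.$$

Here $N_m$ depends only on $m$. It is taken large enough that the constants below, which depend at most on $m$, are absorbed by powers of $N$.

Put $\bar g=m^{-1/2}\sum_jg_j$. This vector is standard Gaussian and independent of the residuals $g_j-m^{-1/2}\bar g$. Let $\mathcal E$ be the event that $\bar g$, all the $g_j$ and all rows of $\Pi$ have norm at most $N$. A standard Gaussian vector $g$ satisfies $\mathbb P(\|g\|>N)\le2^{n/2}e^{-N^2/4}$, so

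$$\mathbb P(\mathcal E)\ge1-N^{-2}.\tag{5.3}$$

On $\mathcal E$, the map $H$ is $2N$-smooth. We will also use the fact that a Gaussian variable with any mean and standard deviation $r$ lies in $[-t,t]$ with probability at most $t/r$.

The key lemma concerns a single perturbed function. It says that, on average, a bounded number of small balls covers all the near-minimizers. No differentiability is needed.

**Lemma 5.5.** *Let $\varphi:B_2\to\mathbb R$ be continuous. Let $\beta,\eta,D>0$ and $T\ge1$ satisfy $3Tn\eta/\beta\le D^2\le1$. For $g\in\mathbb R^n$, put $\varphi_g(x)=\varphi(x)+\beta g^\top x$ and*

$$W_g=\{x\in B_2\mid\varphi_g(x)\le\min_{B_2}\varphi_g+\eta\},\qquad Z(g)=\frac{\operatorname{vol}(W_g+B_D)}{\operatorname{vol}(B_D)} .$$

*Then $W_g$ is covered by at most $Z(g)$ balls of radius $2D$. If $g$ is standard Gaussian, then*

$$\mathbb E\big[Z(g)\,1_{\{\|g\|\le T\}}\big]\le13 .$$

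*Proof.* Take a maximal subset of $W_g$ with pairwise distances greater than $2D$. The balls of radius $D$ around its points are disjoint and lie in $W_g+B_D$. The balls of radius $2D$ around them cover $W_g$. This proves the first assertion.

Let $t=1/(3T)$. For each $g'\in\mathbb R^n$, fix a minimizer $\xi(g')$ of $\varphi_{g'}(x)+\frac{\beta t}2\|x\|^2$ over $B_2$. Consider the closed set

$$A=\{(g,c)\mid\|g\|\le T,\ \operatorname{dist}(c,W_g)\le D\}.$$

Let $(g,c)\in A$ and $g'=g-tc$. Completing the square shows that $\xi(g')$ minimizes $\varphi_g(x)+\frac{\beta t}2\|x-c\|^2$ over $B_2$. Comparing it with a point of $W_g$ nearest to $c$ gives

$$\|\xi(g')-c\|^2\le D^2+\frac{2\eta}{\beta t}\le\Big(1+\frac2n\Big)D^2 .\tag{5.4}$$

Let $\mathsf n$ be the standard Gaussian density. Since $\|c\|\le3$,

$$\mathsf n(g)=\mathsf n(g')\exp\big(-t\,g^\top c+\tfrac12t^2\|c\|^2\big)\le e^{3/2}\,\mathsf n(g').$$

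The change of variables $(g,c)\mapsto(g',c)$ preserves volume. For fixed $g'$, inequality (5.4) confines $c$ to a single ball. By Fubini's theorem,

$$\int_A\mathsf n(g)\,dg\,dc\le e^{3/2}\Big(1+\frac2n\Big)^{n/2}\operatorname{vol}(B_D)\le e^{5/2}\operatorname{vol}(B_D).$$

Dividing by $\operatorname{vol}(B_D)$ completes the proof. ∎

The near-minimizers may form several distant clusters. Since the clusters are few, a random projection separates them. This gives a growth condition at all Pareto points simultaneously.

**Lemma 5.6.** *Let $n\ge256m$. On $\mathcal E$, outside an event of probability at most $2N^{-50}$, all $y\in\mathcal P$ and $x\in B_2$ with $\gamma(x,y)\le\eta_*$ satisfy*

$$\|x-y\|\le\big(2\gamma(x,y)\big)^{3/8}.$$

*Proof.* Fix $\eta=2^{-i}\eta_*$ with an integer $i\ge0$. Set $D=N^2\eta^{1/2}$ and $r=\eta^{3/8}$, so that $8D\le r\le1$. Define the deterministic grid

$$\mathcal U=\{u\in\eta\mathbb Z^m\mid\|u-F^0(0)\|_\infty\le3N\},\qquad|\mathcal U|\le(7N/\eta)^m .$$

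For $u\in\mathcal U$, let $\Phi_u(x)=\max_j(f_j(x)-u_j)$. Let $W_u$ be the set of points of $B_2$ where $\Phi_u$ is within $2\eta$ of its minimum over $B_2$.

*Step 1: covering $W_u$.* We can write $\Phi_u(x)=\varphi(x)+\beta\bar g^\top x$, where $\beta=\sigma/\sqrt m$ and $\varphi$ depends only on the residuals $g_j-m^{-1/2}\bar g$. Condition on these residuals. Lemma 5.5 applies with $T=N$ and tolerance $2\eta$, because

$$6Nn\eta/\beta\le6\sqrt m\,N^3\eta\le D^2 .$$

Hence $W_u$ is covered by at most $Z_u$ balls of radius $2D$, where $\mathbb E[Z_u1_{\{\|\bar g\|\le N\}}]\le13$.

*Step 2: separating the balls.* Call $u$ *bad* if $W_u$ contains two points $x,y$ with $\|x-y\|\ge r$ and $\|\Pi(x-y)\|_\infty\le\eta$. If $u$ is bad and $\mathcal E$ holds, two of the centers $x',y'$ satisfy

$$\|x'-y'\|\ge r/2,\qquad\|\Pi(x'-y')\|_\infty\le\eta+4DN\le5DN .$$

Condition on $g_1,\ldots,g_m$ and fix the centers. For one pair at distance at least $r/2$, the second inequality has probability at most $q^\ell$, where $q=10DN/r=10N^3\eta^{1/8}$. The probability that some pair satisfies both inequalities is therefore at most

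$$\min\{1,Z_u^2q^\ell\}\le Z_u\,q^{\ell/2}.$$

Take expectations and sum over $\mathcal U$. Since $\ell/2=16m$,

$$\mathbb P(\mathcal E\text{ holds and some }u\text{ is bad})\le13\Big(\frac{7N}\eta\Big)^m q^{16m}=13\big(7\cdot10^{16}N^{49}\eta\big)^m\le N^{50}\eta .$$

Summed over all $i\ge0$, these probabilities total at most $2N^{-50}$.

*Step 3: growth.* Assume that $\mathcal E$ holds and that no $u$ is bad at any scale. Let $y\in\mathcal P$ and $x\in B_2$ satisfy $\gamma(x,y)\le\eta$. Round $F(y)$ down to $u\in\eta\mathbb Z^m$. Then $u\in\mathcal U$, because $\|F(y)-F^0(0)\|_\infty\le2N$.

Since $y\in\mathcal P$ and $u\le F(y)$, we have $\Phi_u\ge0$ on $B_2$. Moreover, $\Phi_u(y)\le\eta$ and $\Phi_u(x)\le2\eta$. Thus $x,y\in W_u$, and $\|\Pi(x-y)\|_\infty\le\eta$. As $u$ is not bad, $\|x-y\|<\eta^{3/8}$.

If $\gamma(x,y)>0$, choose the scale with $\eta/2<\gamma(x,y)\le\eta$. If $\gamma(x,y)=0$, let $i\to\infty$. In both cases the claim follows. ∎

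We next establish the rank condition. Losing two units of rank imposes almost $2n$ equations on $n$ variables, so a union bound over an exponentially large net is affordable.

**Lemma 5.7.** *Let $n\ge256m$. On $\mathcal E$, outside an event of probability at most $N^{-2}$, condition (R) holds at every $y\in\mathcal P$ with $\kappa=N^9$.*

*Proof.* Condition on $\Pi$, and let $U$ be as in Lemma 3.3. It has at least $n-32m\ge7n/8$ columns. Put $\tau=N^{-8}$.

Suppose that $\mathcal E$ holds and that the $(m-1)$-th singular value of $J_F(x)U$ is below $\tau$ for some $x\in B_1$. Then there are orthonormal $\mu_1,\mu_2\in\mathbb R^m$ with $\|U^\top J_F(x)^\top\mu_i\|<\tau$ for $i=1,2$.

Take nets of mesh $4N^{-10}$ inside $B_1$ and inside the set of orthonormal pairs. By the usual volume bound, their product can be taken to have at most $N^{10(n+2m)}\le N^{11n}$ elements. Replacing $(x,\mu_1,\mu_2)$ by a nearest element changes each of the two norms by at most $12\sqrt m\,N^{-9}\le\tau$. So both norms are at most $2\tau$ at some element of the product.

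At a fixed element, the two vectors $U^\top J_F(x)^\top\mu_i$ are independent Gaussian vectors with covariance $\sigma^2$ times the identity. The probability that both have norm at most $2\tau$ is at most

$$(2\tau/\sigma)^{7n/4}\le(2N^{-7})^{7n/4}\le N^{-12n}.$$

The union bound gives probability at most $N^{-n}\le N^{-2}$. Outside this event, Lemma 3.3 applies, since $2\sqrt m/\tau\le N^9$. ∎

We can now prove the main result.

**Theorem 5.8.** *Let $F^0$ be $L$-smooth, let $F$ be given by (5.2), and let $\Pi$, $N$ and $\eta_*$ be as above. With probability at least $1-1/N$, every point of $\mathcal P$ is $\eta_*$-attracting, and the following holds simultaneously for all $\epsilon\in(0,1)$ and all finite nonempty $X^0\subset B_2$.*

*Run Algorithm 1 with $\nu=\min\{\epsilon,\eta_*\}^2/(512N^2)$. Then:*

- *(i) it stops after $|X^0|\,(N/\epsilon)^{O(m)}$ evaluations of $F$ and $J_F$, and $|X^0|^2(N/\epsilon)^{O(m)}$ arithmetic operations;*
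- *(ii) if $\mathcal C\subseteq\mathcal P$ is connected and has a point within distance $N^{-102}$ of $X^0$, then for every $y\in\mathcal C$ the output contains a point $x$ satisfying (5.1).*

*The constants in $O(m)$ are absolute.*

*Proof.* Assume that $\mathcal E$ holds, so that $H$ is $K$-smooth with $K=2N$. Take $y\in\mathcal P$ and $x\in B_2$ with $\gamma=\gamma(x,y)\le\eta_*$.

Suppose first that $n\ge256m$, and exclude the exceptional events of Lemmas 5.6 and 5.7. By (5.3), the total excluded probability is at most $2N^{-2}+2N^{-50}\le1/N$. Condition (R) holds with $\kappa=N^9$, and $\eta_*\le1/(36\kappa^2K)$. By Lemma 5.6,

$$28\kappa K^2\|x-y\|^3\le112N^{11}(2\gamma)^{9/8}\le336N^{11}\eta_*^{1/8}\,\gamma\le\gamma .$$

Thus (G) holds, and $y$ is $\eta_*$-attracting by Proposition 3.2.

Suppose now that $n<256m$. Then $\|x-y\|\le\sqrt N\gamma\le\gamma^{1/3}$. With $d=y-x$, Taylor's formula gives

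$$H(x)+J_H(x)d\le H(y)+N^2\gamma^2\mathbf 1\le H(y)+\tfrac\gamma2\mathbf 1 .$$

So $y$ is $\eta_*$-attracting in this case too.

The event just used depends on neither $\epsilon$ nor $X^0$. If $\|x_0-y_0\|\le N^{-102}$, then $\gamma(x_0,y_0)\le2N^{-101}\le\eta_*$. Hence (ii) follows from Theorem 5.2 with accuracy $\min\{\epsilon,\eta_*\}$.

The evaluation count in (i) follows from Lemma 5.1 and $\ell\le256m$. Each direction $v^I$ can be computed in $n\,2^{O(m)}$ operations by enumerating the possible supports of the least-norm convex combination. Each acceptance test scans the list once. This gives the operation count. ∎

Two consequences concern the initial list.

**Corollary 5.9.** *On the event of Theorem 5.8, the following hold.*

- *(a) Suppose that $f_1^0$ is $(1/N)$-strongly convex, while the other objectives may be nonconvex. If the Pareto set of $F$ is connected and contained in $B_1$, then all of it can be approximated in the sense of (5.1) with $(N/\epsilon)^{O(m)}$ evaluations, starting from the origin.*
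- *(b) There exists a list $X^0$ of $N^{O(m)}$ points, independent of $\epsilon$, from which Algorithm 1 approximates all of $\mathcal P$ in the sense of (5.1).*

*Proof.* (a) The minimizer $y_0$ of $f_1$ is unique, hence Pareto optimal, and so it lies in $B_1$. Run gradient descent on $f_1$ from the origin with stepsize $1/N$. The iterates stay in $B_2$, and their distance to $y_0$ contracts by the factor $1-N^{-2}$ at each step. After $\lceil102N^2\ln N\rceil$ steps that distance is at most $N^{-102}$. Use the last iterate as the initial list.

(b) Partition the range of $(F(x),\Pi x)$ over $B_1$ into $N^{O(m)}$ boxes of side at most $\eta_*$. For each box that contains the image of a point of $\mathcal P$, put one such point in $X^0$. Every $y\in\mathcal P$ then has $\gamma(x_0,y)\le\eta_*$ for some $x_0\in X^0$. Apply Theorem 5.2 with $\mathcal C=\{y\}$. ∎

Part (b) is an existence statement. The next section shows that such a list cannot in general be found efficiently.

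## 6. Lower Bounds

We consider arbitrary randomized algorithms that query $F$ and its first two derivatives at points of their choice, and then return a list $X\subset B_2$. Their *cost* is the largest possible total number of queried and returned points.

**Theorem 6.1.** *There is an absolute constant $L$ such that, for every $n\ge3$, there is a family of $L$-smooth maps $F^0:\mathbb R^n\to\mathbb R^2$ with the following properties.*

- *(i) For $F=F^0$, the set $\mathcal P$ is a polygonal line with two edges that meet at the origin, and all its points are Pareto optimal. With $\ell=0$, each $y\in\mathcal P$ satisfies (R) with $\kappa=1$. Moreover, $\|x-y\|^3\le216\,\gamma(x,y)$ whenever $x\in B_2$ and $\gamma(x,y)\le1$.*
- *(ii) Let $F$ be given by (5.2) with $0\le\sigma\le10^{-6}n^{-1/2}$. Suppose that, on each member of the family, an algorithm returns with probability at least $1/2$ a list $X$ such that every $y\in\mathcal P$ has some $x\in X$ with $F(x)\le F(y)+\frac1{32}\mathbf 1$. Then its cost is at least $\frac14\,3^{(n-1)/2}$, even if it knows $g_1$ and $g_2$.*

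*Proof.* Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and $t_+=\max\{t,0\}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. For a unit vector $a\in\mathbb R^{n-1}$, define

$$\omega(z)=\chi(\|z-a\|^2)\,\big(\|z-a\|^2-1-\|z\|^3\big),\qquad
\psi(t,z)=\begin{cases}\|z\|^3+t^3\omega(z/t),&t>0,\\ \|z\|^3,&t\le0.\end{cases}$$

The family, indexed by $a$, is

$$F^0(t,z)=\big(t,\ -t+\psi(t,z)\big).$$

The function $\omega$ is smooth and supported in $\{\|z-a\|\le1/2\}$. Its derivatives up to order three have operator norms bounded independently of $n$. Hence $\psi-\|z\|^3$ is supported in the closure of the cone

$$\mathcal K_a=\{(t,z)\mid t>0,\ \|z-ta\|\le t/2\},$$

and on this cone its derivatives of order $j\le3$ are $O(t^{3-j})$. The Hessian of $\|z\|^3$ is Lipschitz with an absolute constant. So $F^0$ is $L$-smooth with an absolute $L$.

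*(i)* The number $\|z\|^3+\omega(z)+1$ is a convex combination of $\|z\|^3+1$ and $\|z-a\|^2$. The second term has positive weight only if $\|z-a\|\le1/2$. The combination is therefore at least $\|z-a\|^3/4$, and it vanishes at $z=a$. Setting $\zeta(t)=t+t_+^3$, we get

$$f_2^0(t,z)\ge-\zeta(t)+\tfrac14\|z-t_+a\|^3,\qquad f_2^0(t,t_+a)=-\zeta(t).\tag{6.1}$$

Since $\zeta$ is strictly increasing, the points $(t,t_+a)$ are Pareto optimal. Any other point $(t,z)\in B_1$ is worse in both objectives than $(t',t'_+a)\in B_2$, for $t'$ slightly below $t$. This identifies $\mathcal P$.

At $y=(t,t_+a)$, the first column of the Jacobian is $(1,\,-1-3t_+^2)^\top$. Thus (R) holds with $\kappa=1$, by taking $w=\big((b_1-b_2)/(2+3t_+^2),\,0\big)$.

Now let $y\in\mathcal P$ have first coordinate $t_0$, and let $x=(t,z)\in B_2$ have gap $\gamma\le1$. Then $t-t_0\le\gamma$, and (6.1) gives

$$\zeta(t_0)-\zeta(t)+\tfrac14\|z-t_+a\|^3\le\gamma .$$

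On $[-2,2]$ we have $1\le\zeta'\le13$. It follows that $|t-t_0|\le\gamma$ and $\|z-t_+a\|^3\le56\gamma$. Hence $\|x-y\|\le\sqrt2\,\gamma+(56\gamma)^{1/3}\le6\gamma^{1/3}$.

*(ii)* By Markov's inequality, $\|g_1\|$ and $\|g_2\|$ are both at most $3\sqrt n$ with probability at least $7/9$. On this event, the perturbation changes the difference of each objective between two points of $B_2$ by at most $1.2\cdot10^{-5}$.

Let $y^*=(1/2,a/2)$, so that $\psi(y^*)=-1/8$. Let $y'$ minimize $f_1+f_2$ over $\{x\in B_2\mid F(x)\le F(y^*)\}$. No point of $B_2$ dominates $y'$. By (i), $\|y'-y^*\|\le6(1.2\cdot10^{-5})^{1/3}<1/4$. Thus $y'\in B_1$, and so $y'\in\mathcal P$.

A successful list therefore contains a point $x$ with $F(x)\le F(y^*)+\frac1{32}\mathbf 1$. Adding the two components gives

$$\psi(x)\le-\tfrac18+\tfrac1{16}+2.4\cdot10^{-5}<0,$$

so $x\in\mathcal K_a$. Hence, for every $a$, the algorithm returns a point of $\mathcal K_a$ with probability at least $\frac12-\frac29>\frac14$.

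Now let $a$ be uniformly distributed on the unit sphere. A fixed point $(t,z)$ can lie in $\mathcal K_a$ only if $z\ne0$ and $a^\top e\ge\sqrt3/2$, where $e=z/\|z\|$. The sector of the unit ball over this spherical cap lies in the ball of radius $1/\sqrt3$ centered at $e/\sqrt3$. So this event has probability at most $3^{-(n-1)/2}$.

Let $T$ be the cost of the algorithm. Fix its random choices and $g_1,g_2$. Run it with $\|z\|^3$ in place of $\psi$, and record the first $T$ queried or returned points. These points do not depend on $a$. Outside $\mathcal K_a$, the functions $\psi$ and $\|z\|^3$ have the same values, gradients and Hessians. If no recorded point lies in $\mathcal K_a$, the true run is therefore identical and returns no point of $\mathcal K_a$. We conclude that $T\,3^{-(n-1)/2}\ge1/4$. ∎

**Remark 6.2.** The case $\sigma=0$ shows that Theorem 5.8 has no worst-case counterpart, although $\mathcal P$ is connected and the origin belongs to it. It also shows that the constant $28$ in (G) cannot be replaced by an arbitrarily small one. The case $\sigma>0$ shows that the conclusion of Theorem 5.8 cannot be extended to all components of $\mathcal P$.

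## 7. Conclusions

We have given a quantitative answer, for a variant of Front Descent, to the question about spread raised in [14]. After a small random linear perturbation of a problem with Lipschitz Hessians, the method covers with high probability every connected set of Pareto optimal points in the region of interest that its initial list approaches closely enough. It uses only values and gradients, and its cost is polynomial for a fixed number of objectives. The lower bounds show that the perturbation and the restriction to connected sets are both needed.

Three questions remain open. We do not know whether the auxiliary objectives are necessary in the smoothed result, or whether Lipschitz gradients alone would suffice. We also do not know how far the exponents can be reduced.
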